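\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,algorithm,algorithmic,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bu}{\bm{u}}

\begin{document}
\title{Multitask Diffusion Attains Centralized Accuracy up to a Sharp Logarithmic Factor on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well multitask diffusion can perform when its inter-cluster cooperation weights are fixed, non-negative and local. Given bounds on the mean-square differences between the tasks of adjacent clusters, we construct weights in polynomial time by solving a convex program and drawing a random spanning forest. On every network, and for small step-sizes, their expected steady-state mean-square deviation (MSD) is within a factor $O(\log(2+\Gamma))$ of the worst-case error of the best centralized estimator, where $\Gamma$ is the gain of that estimator over a stand-alone node. The logarithm cannot be removed in general, but on planar networks a deterministic rule achieves a constant factor. In contrast, the existing quadratic programming designs can lose almost half of the attainable gain in decibels. We also show that when the full task covariance is given, the minimum MSD of an $N$-node network is NP-hard to approximate within a factor $N^{1-\varepsilon}$.
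\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{daptive} networks learn from streaming data through local updates and exchanges between neighbors. A central fact about them is that little is lost by giving up the fusion center. When all nodes estimate one parameter with a small step-size, diffusion with suitable combination weights matches centralized processing on every connected topology \cite{ZS,CS}. The weights are non-negative and sum to one, so that cooperation also preserves the mean stability of the nodes.

In a multitask network, clusters of nodes estimate different but related parameters. Cooperation between clusters lowers the noise and introduces bias, and the weights decide which effect prevails. The reference \cite{CRS} couples the clusters through a quadratic regularizer. Wang, Tay and Hu \cite{WTH} introduced the Multitask Adapt, Inter-cluster cooperation, and then Combine (MAIC) strategy, and pointed out that the optimal choice of the inter-cluster weights was open. They select the weights through two quadratic programs, (P1) and (P2), which minimize surrogates of the mean-square deviation (MSD). No bound relates the resulting MSD to the best one. Later, \cite{NVRS} derived the MSD for a given graph regularizer (see also the survey \cite{Survey}), and \cite{WV} learned the regularizer under a Gaussian Markov prior. Optimal sample complexities under known task distances were obtained in \cite{EMS}, by strategies in which an agent averages the gradients of all similar agents. To our knowledge, none of these works gives a multitask counterpart of the single-task guarantee.

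There are two obstacles. A diffusion node holds one estimate, so it cannot relay information without biasing its own result. Moreover, non-negative weights cannot implement the spectral projections that a fusion center would use. In this paper, we determine what these restrictions cost. Our contributions are the following.
\begin{itemize}
\item For every network, we construct MAIC weights whose MSD is within a logarithmic factor of the best centralized guarantee that can be derived from the differences between adjacent tasks (Theorem~\ref{thm:main}). The factor is the logarithm of the cooperation gain and does not otherwise depend on the network size. The key step is a spectral partitioning theorem with connected parts (Theorem~\ref{thm:part}).
\item We show that the logarithm is necessary for all non-negative weights, even time-varying ones (Theorem~\ref{thm:cube}), and that it disappears on planar networks (Theorem~\ref{thm:det}).
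\item We show that good weights may have to break the symmetries of the problem. As a result, (P1), (P2) and optimally tuned uniform regularization can be worse than our weights by a power of the network size (Theorem~\ref{thm:sym}).
\item We show that the problem with a fully known task covariance is NP-hard to approximate within $N^{1-\varepsilon}$, on networks where not cooperating already achieves the factor $N$ (Theorem~\ref{thm:hard}).
\end{itemize}

Section~\ref{sec:model} presents the model and the benchmark, and Section~\ref{sec:analysis} gives two performance bounds. Section~\ref{sec:weights} constructs the weights, Section~\ref{sec:limits} establishes the limits of weight selection, and Section~\ref{sec:concl} concludes.

\emph{Notation.} Data, tasks and estimates are written in boldface. We use $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $\le$ for entry-wise inequality. The matrix $X_+$ is the positive part of a symmetric matrix $X$, and $e_p$ is a standard basis vector. The letter $C$ denotes an absolute constant, which we do not try to optimize.

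\section{Problem Formulation and Multitask Diffusion}\label{sec:model}

\subsection{Network and Data Model}
A connected undirected network of $N$ nodes is divided into connected clusters $C_1,\dots,C_P$, which may be single nodes. The \emph{cluster graph} has vertices $1,\dots,P$, and an edge $e=pq$ whenever a link joins $C_p$ to $C_q$. Let $\mathcal N_{I,k}$ be the set of neighbors of node $k$ outside its cluster, and $n_k=|\mathcal N_{I,k}|+1$. Node $k\in C_p$ has the task $\bw_k^\circ=\bw^\circ_{C_p}\in\mathbb R^M$ and observes
\[
\bm d_{k,i}=\bu_{k,i}^T\bw_k^\circ+\bm v_{k,i},\qquad i\ge1.
\]

\begin{Assumption}\label{as:data}
The regressors $\bu_{k,i}$, the noises $\bm v_{k,i}\sim\mathcal N(0,\sigma_{v,k}^2)$ and the stacked task vector $\bw^\circ$ are mutually independent. The regressors of each node are identically distributed in time. For some $h>0$, $\kappa\ge1$ and $\beta\ge0$, the matrices $R_{u,k}=\E\bu_{k,i}\bu_{k,i}^T$ satisfy
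\[
hI\preceq R_{u,k}\preceq\kappa hI,\qquad \E(\bu_{k,i}\bu_{k,i}^T-R_{u,k})^2\preceq\beta h^2I.
\]
\end{Assumption}

\begin{Assumption}\label{as:task}
The tasks have finite second moments, and numbers $\delta_{pq}>0$ are known such that $\E\|\bw^\circ_{C_p}-\bw^\circ_{C_q}\|^2\le\delta_{pq}^2$ for every edge $pq$.
\end{Assumption}

We write $\cD$ for the set of task distributions that satisfy Assumption~\ref{as:task}. It includes deterministic tasks. If $\cR_w=\E\bw^\circ\bw^{\circ T}$ is known, as in \cite{WTH}, the $\delta_{pq}$ can be read from it.

\subsection{The MAIC Strategy}
Starting from $\bw_{k,0}=0$, the strategy of \cite{WTH} is
\begin{equation}\label{eq:maic}
\begin{cases}
\bm\psi_{k,i}=\bw_{k,i-1}+\mu\bu_{k,i}(\bm d_{k,i}-\bu_{k,i}^T\bw_{k,i-1}),\\
\bm\phi_{k,i}=\sum_\ell g_{\ell k}\bm\psi_{\ell,i},\\
\bw_{k,i}=\sum_\ell a_{\ell k}\bm\phi_{\ell,i}.
\end{cases}
\end{equation}
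The matrices $A=[a_{\ell k}]$ and $G=[g_{\ell k}]$ are non-negative with unit column sums. Off the diagonal, $A$ is supported on links inside clusters and $G$ on links between clusters. The matrix $A$ is given and $G$ is to be designed.

\begin{Assumption}\label{as:A}
The matrix $A$ has a positive diagonal and is irreducible on each cluster. There are $\sigma^2>0$ and a vector $\pi$ with entries $\pi_k\ge1$ such that $A\pi=\pi$ and $\sigma^2\le\pi_k\sigma_{v,k}^2\le\kappa\sigma^2$ for all $k$.
\end{Assumption}

Assumptions~\ref{as:data}--\ref{as:A} hold throughout. Let $m_p=\sum_{k\in C_p}\pi_k$ be the \emph{mass} of cluster $p$, and $\Omega=\sum_pm_p$. The steady-state network MSD is
\[
\zeta(G)=\limsup_{i\to\infty}\frac1\Omega\sum_k\pi_k\E\|\bw_k^\circ-\bw_{k,i}\|^2 .
\]
For a doubly stochastic $A$ we take $\pi_k=1$. Then $\zeta$ is the criterion of \cite{WTH}, and $\kappa$ bounds the spread of the data and noise profiles. For the Hastings rule \cite{ZS} we take $\pi_k=\max_\ell\sigma_{v,\ell}^2/\sigma_{v,k}^2$. Each error is then measured relative to the node's own noise, and $\kappa$ does not depend on the noise profile.

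\subsection{The Centralized Benchmark}
Suppose that $R_{u,k}=hI$. To first order, a stand-alone least-mean-squares filter has MSD $\mu M\sigma_{v,k}^2/2$, as does least squares with $2/(\mu h)$ samples. We therefore give a fusion center $T=\lceil2/(\mu h)\rceil$ samples from every node, and define
\begin{equation}\label{eq:bench}
\zeta^*=\sup_{\cD}\ \inf_{\widehat{\bw}}\ \frac1\Omega\sum_k\pi_k\E\|\bw_k^\circ-\widehat{\bw}_k\|^2,
\qquad \zeta_0=\mu M\sigma^2,\qquad \Gamma=\frac{\zeta_0}{\zeta^*}.
\end{equation}
The infimum is over all estimators, which may be nonlinear and may depend on the task distribution. No method with these samples can guarantee an error below $\zeta^*$ under Assumption~\ref{as:task}. We call $\Gamma$ the centralized gain, and $\gamma_e=\delta_e/\sqrt{\zeta_0}$ the \emph{length} of edge $e$.

\section{Performance Analysis}\label{sec:analysis}

\subsection{Mean-Square Error of Grouped Weights}
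Let $\cP$ be a partition of the cluster graph into $|\cP|$ connected sets, called \emph{groups}. Define $G_\cP$ by
\begin{equation}\label{eq:GP}
g_{\ell k}=\frac1{\pi_k\max\{n_k,n_\ell\}}\quad\text{if $\ell\in\mathcal N_{I,k}$ and the clusters of $k,\ell$ are in one group.}
\end{equation}
The other off-diagonal entries are zero, and $g_{kk}=1-\sum_{\ell\ne k}g_{\ell k}\ge1/n_k$. For values $f_p$ attached to the clusters, let $\bar f_B$ be their mass-weighted mean over a group $B$, and
\[
S_\cP(f)=\sum_{B\in\cP}\sum_{p\in B}m_p\|f_p-\bar f_B\|^2 .
\]
Let $a_{\min}$ be the smallest positive entry of $A$, and $\eta=a_{\min}/(\max_k\pi_k\cdot\max_kn_k)$. We use the step-size condition
\begin{equation}\label{eq:step}
2\beta\mu h\le1,\qquad 8\kappa^2N^2\Omega\,\mu h\le\eta^2,
\end{equation}
which does not involve the tasks or the $\delta_e$.

\begin{Proposition}\label{pr:upper}
{\rm(Grouped weights)} If \eqref{eq:step} holds, then
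\begin{equation}\label{eq:upper}
\Omega\,\zeta(G_\cP)\le4\kappa^2\zeta_0|\cP|+8\kappa^2\,\E S_\cP(\bw^\circ).
\end{equation}
\end{Proposition}
\begin{IEEEproof}See Appendix~\ref{ap:upper}.\end{IEEEproof}

\subsection{Lower Bound for Centralized Estimation}
For an edge $e=pq$, let $b_e=e_p/\sqrt{m_p}-e_q/\sqrt{m_q}\in\mathbb R^P$.

\begin{Proposition}\label{pr:lower}
{\rm(Centralized error)} Suppose that $\mu h\le1$. If $0\preceq Y\preceq8I_P$ and $b_e^TYb_e\le\gamma_e^2$ for every edge, then $\Omega\zeta^*\ge\zeta_0\Tr Y/(25\kappa)$.
\end{Proposition}
\begin{IEEEproof}See Appendix~\ref{ap:lower}.\end{IEEEproof}

It remains to find few groups with small internal variation, together with a matrix $Y$ of comparable trace.

\section{Optimizing the Inter-Cluster Cooperation}\label{sec:weights}

\subsection{A Convex Program}
Assign conductances $c_e\ge0$ to the edges, let $L_c=\sum_ec_eb_eb_e^T$, and consider
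\begin{equation}\label{eq:prog}
J=\min_{c\ge0}\ \Big\{\Tr\big[(I-L_c)_+^2\big]+\sum_ec_e\gamma_e^2\Big\}.
\end{equation}
The first term equals $\min\{\|X\|_F^2:X\succeq I-L_c\}$, so \eqref{eq:prog} is a semidefinite program. Its objective is differentiable and coercive. Since $L_c$ is singular and $c=0$ is feasible, $1\le J\le P$.

Let $c$ be a minimizer, let $l_j$ be the eigenvalues of $L_c$, and put $Y=2(I-L_c)_+$. The optimality conditions state that $b_e^TYb_e\le\gamma_e^2$, with equality when $c_e>0$. Hence $\sum_ec_e\gamma_e^2=\Tr(L_cY)$ and
\[
J=\sum_j(1-l_j)_+(1+l_j)\le\Tr Y.
\]
Proposition~\ref{pr:lower} gives
\begin{equation}\label{eq:Jlow}
\zeta_0J/\Omega\le25\kappa\,\zeta^*.
\end{equation}

\subsection{From Conductances to Cooperation Weights}
The conductances cannot simply be used as cooperation weights, as Theorem~\ref{thm:sym} will show. We instead round them to a partition by Algorithm~\ref{alg}.

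\begin{algorithm}[!ht]
\caption{Random connected partition}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Conductances $c\ge0$ and a number $r\in[1,\Omega]$.
\STATE Let $(\Lambda f)_p=m_p^{-1}\sum_qc_{pq}(f_p-f_q)$, $\ t=2+\lceil\log_2(\Omega/r)\rceil$, and $H=(I+t\Lambda)^{-1}(I+\Lambda)^{-t}$.
\STATE Let $\theta_q=\min\{1,\,8t\max_pH_{pq}\}$. Independently for each $q$, set $\xi_q=1/\theta_q$ with probability $\theta_q$, and $\xi_q=0$ otherwise.
\STATE Minimize $\sum_p\varphi_p$ subject to $\varphi\ge1/8$ and $(I+t\Lambda)\varphi\ge\xi$. Put $\omega=(I+t\Lambda)\varphi$.
\STATE Add a vertex $\partial$. Give each edge $pq$ the weight $tc_{pq}\varphi_p\varphi_q$, and join $p$ to $\partial$ with weight $m_p\omega_p\varphi_p$.
\STATE Draw a spanning tree with probability proportional to the product of its edge weights. Delete $\partial$ and return the components of the remaining forest as $\cP$.
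\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:part}
{\rm(Connected spectral partition)} Suppose that $L_c$ has at most $r$ eigenvalues smaller than one. Then Algorithm~\ref{alg} returns a partition into connected sets such that, for every $f\in\mathbb R^P$,
\[
\E|\cP|\le41\,rt,\qquad \E S_\cP(f)\le18\,t\sum_{e=pq}c_{pq}(f_p-f_q)^2 .
\]
\end{Theorem}
\begin{IEEEproof}See Appendix~\ref{ap:part}.\end{IEEEproof}

Thus, up to the factor $t$, averaging over connected sets approximates smooth signals as well as projecting onto the low eigenvectors does. Higher-order Cheeger inequalities \cite{LOT} also relate eigenvalues to partitions, but they control the boundaries of the parts rather than the variation inside them. With $\varphi=\omega=1$, Steps 4 and 5 give the random forests of \cite{AG}, which were applied to graph smoothing in \cite{PABT}. Those forests have $\Tr(I+t\Lambda)^{-1}$ trees on average, which can be of order $P/t$ even when $r=1$. Steps 2 and 3 confine the roots to $O(rt)$ vertices on average, while raising the probability that a vertex has a given root by at most a constant factor.

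\begin{Theorem}\label{thm:main}
{\rm(Near-centralized MSD on every network)} Suppose that \eqref{eq:step} holds. Let $c$ solve \eqref{eq:prog}, and run Algorithm~\ref{alg} with the conductances $2c$ and $r=\min\{\Omega,4J\}$. Then, for every task distribution in $\cD$,
\begin{equation}\label{eq:main}
\E_\cP\,\zeta(G_\cP)\le C\kappa^3\,\zeta^*\log(2+\Gamma).
\end{equation}
\end{Theorem}
\begin{IEEEproof}
Each eigenvalue of $L_c$ below $1/2$ contributes at least $1/4$ to \eqref{eq:prog}, and there are at most $P\le\Omega$ eigenvalues. So Theorem~\ref{thm:part} applies to $2c$. Use it for each coordinate of $\bw^\circ$, which is independent of $\cP$, and note that $\sum_ec_e\delta_e^2\le\zeta_0J$. This gives $\E|\cP|\le164Jt$ and $\E S_\cP(\bw^\circ)\le36\zeta_0Jt$. Since $t\le3+\log_2(\Omega/J)$, Proposition~\ref{pr:upper} yields
\[
\E_\cP\,\zeta(G_\cP)\le C\kappa^2\,\Phi(\zeta_0J/\Omega),\qquad \Phi(x)=x\log(2+\zeta_0/x).
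\]
The function $\Phi$ is increasing, and $\Phi(ax)\le a\Phi(x)$ for $a\ge1$. Now apply \eqref{eq:Jlow}.
\end{IEEEproof}

For fixed $\kappa$, the fraction of the centralized gain in decibels that MAIC retains therefore tends to one as $\Gamma$ grows. The weights are drawn once, before deployment, and the mean stability theorem of \cite{WTH} applies to every draw. If $\cR_w$ is known, the right side of \eqref{eq:upper} can be evaluated. By Markov's inequality, at most two draws on average then produce a specific $G$ that satisfies \eqref{eq:main} with $2C$ in place of $C$.

The design takes polynomial time. Any $c$ with objective value at most $2J$ suffices, with that value used in place of $J$. Algorithm~\ref{alg} consists of matrix arithmetic, a linear program, and the sampling of a weighted spanning tree, which can be done with determinants \cite{Kul}.

\subsection{A Deterministic Rule}
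Let $\dist$ be the shortest-path metric of the cluster graph with lengths $\gamma_e$. Let $B(p,x)$ be a closed ball and $m(B)$ the total mass of a set $B$. Define
\[
\rho_p=\min\{x>0:\ x^2\,m(B(p,x))\ge1\}.
\]
Scan the clusters in non-decreasing order of $\rho_p$, and make $p$ a center unless an existing center lies within distance $2\rho_p$. Assign each cluster to its nearest center, breaking ties by a fixed order of the centers. Call the resulting partition $\cP_0$. This rule is adapted from facility location \cite{MP,BCIS}.

The metric is \emph{$\alpha$-decomposable}, with $\alpha\ge1$, if for every $\Delta>0$ it has a random partition into sets of diameter at most $\Delta$ such that each ball $B(p,\Delta/\alpha)$ lies in one set with probability at least $1/2$. It is known that $\alpha$ can be taken to be an absolute constant for planar graphs with arbitrary edge lengths \cite{KPR,Rao}, and $O(\log(1+P))$ for every metric on $P$ points \cite{Bar}.

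\begin{Theorem}\label{thm:det}
{\rm(Deterministic weights)} If \eqref{eq:step} holds and the metric is $\alpha$-decomposable, then $\zeta(G_{\cP_0})\le C\kappa^3\alpha^2\zeta^*$ for every distribution in $\cD$. In particular, $\zeta(G_{\cP_0})\le C\kappa^3\zeta^*$ when the cluster graph is planar.
\end{Theorem}
\begin{IEEEproof}See Appendix~\ref{ap:det}.\end{IEEEproof}

\section{Limits of Weight Selection}\label{sec:limits}
The examples in this section are \emph{unit networks}: $M=1$, every cluster is a single node, $\bu_{k,i}$ is a uniform random sign, and $\sigma_{v,k}^2=\pi_k=1$. Thus $h=\kappa=1$ and $\zeta_0=\mu$. We take $0<\mu<1$.

\subsection{The Logarithm Is Necessary}
\begin{Theorem}\label{thm:cube}
{\rm(Cost of non-negative weights)} Consider the unit network on the hypercube $\{\pm1\}^n$, with $\delta_e^2=\delta^2=\mu\exp(-n/4)$. Then $\zeta^*\le3\delta^2$. There is a Gaussian distribution in $\cD$ under which every $G$ satisfies
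\[
\zeta(G)\ge n\delta^2/40000\ge\zeta^*\log(2+\Gamma)/C .
\]
This remains true for time-varying left-stochastic matrices that ignore the topology, provided that they are independent of the tasks and the data.
\end{Theorem}
\begin{IEEEproof}See Appendix~\ref{ap:cube}.\end{IEEEproof}

Here $\Gamma\to\infty$ as $n\to\infty$, so \eqref{eq:main} has the best possible order in $\Gamma$. Knowing the task distribution does not help.

\subsection{Symmetric Weights Are Polynomially Suboptimal}
\begin{Theorem}\label{thm:sym}
{\rm(Symmetry breaking)} Fix $D\ge3$. Consider the unit network on the torus $\mathbb Z_n^D$, $n\ge4$. Let $\lambda=2-2\cos(2\pi/n)$, $\delta_e^2=\mu\lambda^2$ and $\mu\le\lambda/(4D)$. There is a Gaussian distribution in $\cD$ under which every $G$ that gives all links the same weight satisfies
\[
\zeta(G)\ge\mu n^{-2}/C_D,\qquad\text{whereas}\qquad \zeta^*\le C_D\,\mu n^{-4D/(D+2)} .
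\]
Here $C_D$ depends only on $D$. The solutions of (P1) and (P2) in \cite{WTH} for this distribution are of that form.
\end{Theorem}
\begin{IEEEproof}See Appendix~\ref{ap:sym}.\end{IEEEproof}

Such weights retain at most a fraction $(D+2)/(2D)+o(1)$ of the centralized gain in decibels. This fraction approaches one half for large $D$. The same applies to the strategy of \cite{NVRS} with equal edge weights, however its regularization strength is tuned.

\subsection{Exploiting the Full Covariance Is Intractable}
Our benchmark uses only the differences between adjacent tasks. One might hope to compete instead with the best $G$ for a given $\cR_w$, which may also reveal similarities between distant nodes.

\begin{Theorem}\label{thm:hard}
{\rm(Hardness)} Fix $\varepsilon\in(0,1)$. Given a unit network, a step-size and a rank-one matrix $\cR_w$, it is NP-hard to find $G$ with $\zeta(G)\le N^{1-\varepsilon}\min_{G'}\zeta(G')$. On the other hand, $\zeta(I)\le N\min_{G'}\zeta(G')$ on every unit network.
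\end{Theorem}
\begin{IEEEproof}See Appendix~\ref{ap:hard}.\end{IEEEproof}

\section{Conclusion}\label{sec:concl}
With suitable fixed weights, multitask diffusion extracts nearly all of the benefit that similarity between adjacent tasks can guarantee. In the worst case the loss against a fusion center is of the order of the logarithm of the gain, and on planar networks it is constant. Competing with the best weights for an arbitrary covariance is intractable. Our results concern orders of magnitude at small step-sizes, and the weights are computed offline. It remains open whether one deterministic $G$ can achieve the logarithmic factor for all of $\cD$ on every graph. A distributed implementation of Algorithm~\ref{alg} would also be of interest.

\appendices

\section{Proof of Proposition~\ref{pr:upper}}\label{ap:upper}
In this appendix, all vector, operator and Frobenius norms refer to the inner product $\sum_k\pi_kx_k^Ty_k$. Put $\nu=\mu h$ and $\tau=2N\Omega/\eta^2$, so that $4\kappa^2N\tau\nu\le1$.

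\emph{Mixing.} Let $Q=A^TG_\cP^T$. Since $\pi_kg_{\ell k}=\pi_\ell g_{k\ell}$, the stochastic matrix $Q$ satisfies $\pi^TQ=\pi^T$. It has a positive diagonal, it is irreducible on each group, and its positive entries are at least $\eta$. For $f\in\mathbb R^N$,
\[
\|f\|^2-\|Qf\|^2=\frac12\sum_{k,\ell,j}\pi_kQ_{k\ell}Q_{kj}(f_\ell-f_j)^2\ge\eta^2\sum_{k,\ell:\,Q_{k\ell}>0}(f_k-f_\ell)^2 .
\]
Any two nodes of a group are joined by a path of at most $N$ such pairs. If $f$ has zero mean on each group, the Cauchy--Schwarz inequality therefore bounds the last sum below by $\|f\|^2/(N\Omega)$.

Let $\cQ=Q\otimes I_M$, and let $\Pi$ be the orthogonal projection onto vectors that are constant on groups. We have $\cQ\Pi=\Pi\cQ=\Pi$, and the above shows that
\[
\|\cQ\|\le1,\qquad\|\cQ^j(I-\Pi)\|\le(1-1/\tau)^j .
\]

\emph{Error recursion.} Let $\bm\cR_i=\operatorname{diag}\{\bu_{k,i}\bu_{k,i}^T\}$, $\cR_u=\E\bm\cR_i$, $\bm s_i=\operatorname{col}\{\bu_{k,i}\bm v_{k,i}\}$ and $\cB=\cQ(I-\mu\cR_u)$. Then $\|\cB\|\le1-\nu$ and $\|\cB-\cQ\|\le\kappa\nu$. The error $\widetilde\bw_i=\bw^\circ-\bw_i$ obeys
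\[
\widetilde\bw_i=\cB\widetilde\bw_{i-1}+(I-\cQ)\bw^\circ-\mu\cQ\bm s_i-\mu\cQ(\bm\cR_i-\cR_u)\widetilde\bw_{i-1}.
\]
Write $\widetilde\bw_i=\bm x_i+\bm y_i+\bm z_i$ for the responses to the three inputs, with the initial condition included in $\bm x_i$. Given $\bw^\circ$, the last two inputs are uncorrelated martingale differences. Hence the three responses are orthogonal in mean square.

\emph{Bias.} Let $\bm f=(I-\Pi)\bw^\circ$, so that $\|\bm f\|^2=S_\cP(\bw^\circ)$. Since
$\bm x_i-\bm f=\cB(\bm x_{i-1}-\bm f)+(\cB-\cQ)\bm f$,
\[
\limsup_i\E\|\bm x_i\|^2\le(1+\kappa)^2\E\|\bm f\|^2\le4\kappa^2\E S_\cP(\bw^\circ).
\]

\emph{Additive noise.} In orthonormal coordinates, $\bm s_i$ has covariance at most $\kappa^2\sigma^2hI$. Thus $\E\|\bm y_i\|^2\le\kappa^2\mu\sigma^2\nu\sum_{j\ge0}\|\cB^j\|_F^2$. We have $\sum_j\|\cB^j\Pi\|_F^2\le M|\cP|/\nu$. The identity $\cB^j=\cQ^j+\sum_{l<j}\cB^{j-1-l}(\cB-\cQ)\cQ^l$ and Young's convolution inequality give
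\[
\sum_j\|\cB^j(I-\Pi)\|^2\le\big(\sqrt\tau+\kappa\tau\sqrt\nu\big)^2\le4\tau .
\]
Therefore $\E\|\bm y_i\|^2\le\kappa^2\zeta_0(|\cP|+4N\tau\nu)\le2\kappa^2\zeta_0|\cP|$.

\emph{Multiplicative noise.} Since $\beta\nu\le1/2$,
\begin{align*}
\E\|\bm z_i\|^2&\le(1-\nu)\E\|\bm z_{i-1}\|^2+\beta\nu^2\E\|\widetilde\bw_{i-1}\|^2\\
&\le(1-\tfrac\nu2)\E\|\bm z_{i-1}\|^2+\tfrac\nu2\big(\E\|\bm x_{i-1}\|^2+\E\|\bm y_{i-1}\|^2\big).
\end{align*}
So $\limsup_i\E\|\bm z_i\|^2$ is at most the sum of the two previous bounds, and \eqref{eq:upper} follows.

\section{Proof of Proposition~\ref{pr:lower}}\label{ap:lower}
Let $\mathcal Y=Y\otimes I_M$, $\bm x\sim\mathcal N(0,\mathcal Y)$ and $\bw^\circ_{C_p}=\sqrt{\mu\sigma^2/m_p}\;\bm x_p$. The mean-square difference across an edge is $\zeta_0b_e^TYb_e\le\delta_e^2$, so this distribution belongs to $\cD$. The posterior covariance of $\bm x$ is
\[
\bm\Sigma=\mathcal Y^{1/2}(I+\mathcal Y^{1/2}\bm F\mathcal Y^{1/2})^{-1}\mathcal Y^{1/2},\qquad
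\bm F=\operatorname{diag}_p\Big\{\frac{\mu\sigma^2}{m_p}\sum_{k\in C_p}\sum_{i=1}^T\frac{\bu_{k,i}\bu_{k,i}^T}{\sigma_{v,k}^2}\Big\}.
\]
Assumptions~\ref{as:data} and~\ref{as:A} give $\E\bm F\preceq T\mu h\kappa I\preceq3\kappa I$. Matrix inversion is operator convex, so $\E\bm\Sigma\succeq\mathcal Y/(1+24\kappa)$. The Bayes risk in \eqref{eq:bench} equals $\mu\sigma^2\,\E\Tr\bm\Sigma/\Omega$, which proves the claim.

\section{Proof of Theorem~\ref{thm:part}}\label{ap:part}
The matrix $\Lambda$ is similar to $L_c$ and is self-adjoint for $\langle f,g\rangle_m=\sum_pm_pf_pg_p$. The matrix $W=(I+\Lambda)^{-1}$ is stochastic with a positive diagonal, being the inverse of an M-matrix with unit row sums. So are $H$ and
\[
U=(I+t\Lambda)^{-1}=\sum_{j\ge1}t^{-1}(1-1/t)^{j-1}W^j .
\]
Keeping only the terms with $j>t$ gives
\begin{equation}\label{eq:UH}
U\ge(1-1/t)^tH\ge H/4 .
\end{equation}

\emph{Step 1: the column maxima of $H$ sum to at most $5r$.}
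Let $\epsilon=2^{-t}\le r/(4\Omega)$. Write $H=H'+H''$, where $H'$ is the spectral part belonging to the eigenvalues of $\Lambda$ below one. Then $H'$ has rank at most $r$, and $H''$ has norm at most $\epsilon$ for $\langle\cdot,\cdot\rangle_m$. Since all masses are at least one,
\begin{equation}\label{eq:rows}
\sum_s(H''_{ps})^2/m_s\le\epsilon^2/m_p\le\epsilon^2,\qquad |H''_{ps}|\le\epsilon m_s .
\end{equation}
For each $q$, choose $p(q)$ maximizing $H_{pq}$. Define $X_{qs}=H_{p(q)s}$, and split $X=X'+X''$ accordingly. The matrix $X$ is stochastic, its trace is the sum to be bounded, and $X'$ has rank at most $r$. Put
\[
z_q=X_{qq}+\epsilon m_q,\qquad Z=\sum_qz_q,\qquad \|V\|_z^2=\sum_{q,s}z_qV_{qs}^2/z_s .
\]
The norm $\|V\|_z$ is the Frobenius norm of a matrix similar to $V$, so $\Tr X'\le\sqrt r\,\|X'\|_z$. From $0\le X_{qs}\le z_s$ we get $\|X\|_z^2\le Z$. From \eqref{eq:rows} and $z_s\ge\epsilon m_s$ we get $\|X''\|_z^2\le\epsilon Z\le Z$ and $\Tr X''\le\epsilon\Omega$. Consequently,
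\[
Z-\epsilon\Omega=\Tr X\le2\sqrt{rZ}+\epsilon\Omega\le Z/2+2r+\epsilon\Omega .
\]
Thus $\Tr X\le Z\le4r+4\epsilon\Omega\le5r$, and $\sum_q\theta_q\le40rt$.

\emph{Step 2: the sample covers almost every vertex.}
Fix $p$. The sum $(H\xi)_p=\sum_qH_{pq}\xi_q$ has mean one, and its terms with $\theta_q=1$ are deterministic. The other terms are independent and non-negative, and their second moments sum to
\[
\sum_{q:\,\theta_q<1}H_{pq}^2/\theta_q\le1/(8t).
\]
A non-negative variable $V$ satisfies $\E\exp(-a(V-\E V))\le\exp(a^2\E V^2/2)$ for $a>0$. Taking $a=4t$ in the Chernoff bound gives
\begin{equation}\label{eq:tail}
\Pr\{(H\xi)_p\le1/2\}\le\exp(-t)\le\epsilon .
\end{equation}

\emph{Step 3: the vector $\omega$ is sparse and has bounded mean.}
The linear program is feasible, since a large constant vector satisfies its constraints. At a minimizer, every $p$ has $\omega_p=\xi_p$ or $\varphi_p=1/8$. Otherwise $\varphi_p$ could be lowered slightly, which does not decrease any $\omega_q$ with $q\ne p$.

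Suppose that $\varphi_p=1/8$. Then $\varphi$ attains its minimum at $p$, so $(\Lambda\varphi)_p\le0$ and $\omega_p\le1/8$. Moreover, \eqref{eq:UH} gives $1/8=(U\omega)_p\ge(H\xi)_p/4$, so the event in \eqref{eq:tail} occurs. It follows that
\begin{equation}\label{eq:omega}
\E\omega_p\le9/8,\qquad \E\,|\{p:\omega_p>0\}|\le40rt+P\epsilon\le41rt .
\end{equation}

\emph{Step 4: the forest.}
Since $U\omega=\varphi>0$, every vertex is connected to $\partial$ through edges of positive weight, and the spanning tree is well defined. Each group is connected and contains exactly one tree neighbor of $\partial$, which we call its root. A root $s$ has $\omega_s>0$, so \eqref{eq:omega} proves the bound on $\E|\cP|$.

Consider the random walk that chooses edges in proportion to their weights. By Wilson's theorem \cite{Wil}, the tree path from $p$ to $\partial$ is distributed as the loop erasure of this walk, started at $p$ and stopped at $\partial$. Loop erasure keeps the last step. Hence, given $\xi$, the probability $F_{ps}$ that $p$ has root $s$ is the probability that the walk enters $\partial$ from $s$.

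By the definition of $\omega$, the total weight at $p$ is $\varphi_p^2(m_p+t\sum_qc_{pq})$. Conditioning on the first step gives
\[
\Big(m_p+t\sum_qc_{pq}\Big)\varphi_pF_{ps}=t\sum_qc_{pq}\varphi_qF_{qs}+m_p\omega_p\,1_{\{p=s\}} .
\]
This says that $I+t\Lambda$ maps the vector $(\varphi_pF_{ps})_p$ to $\omega_se_s$. Therefore $F_{ps}=U_{ps}\omega_s/\varphi_p$, the usual formula for a Doob transform. By \eqref{eq:omega} and $\varphi\ge1/8$, we have $\E F_{ps}\le9U_{ps}$.

Replacing each group mean by the value at the root can only increase $S_\cP(f)$. Thus
\[
\E S_\cP(f)\le9\sum_{p,s}m_pU_{ps}(f_p-f_s)^2=18\langle f,(I-U)f\rangle_m\le18t\langle f,\Lambda f\rangle_m .
\]
The last inner product equals $\sum_{e=pq}c_{pq}(f_p-f_q)^2$.

\section{Proof of Theorem~\ref{thm:det}}\label{ap:det}
Let $V=\sum_pm_p\rho_p^2$. The inclusion $B(p,x)\subseteq B(q,x+\dist(p,q))$ shows that $\rho$ is $1$-Lipschitz.

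\emph{Upper bound.} All vertices on a shortest path from a cluster to its center have the same center, so the groups are connected. Each $p$ is within distance $2\rho_p$ of its center. Minkowski's inequality along that path gives $\E S_{\cP_0}(\bw^\circ)\le4\zeta_0V$.

The balls $B(s,\rho_s)$ around the centers $s$ are disjoint. Every $q$ in such a ball has $\rho_q\ge\rho_s/2$. Otherwise $q$ would have been scanned before $s$, and an earlier center would lie within $\rho_s+2\rho_q<2\rho_s$ of $s$. Each ball therefore contributes at least $1/4$ to $V$, so $|\cP_0|\le4V$. Proposition~\ref{pr:upper} gives $\Omega\zeta(G_{\cP_0})\le48\kappa^2\zeta_0V$.

\emph{Lower bound.} We use the distance-to-boundary functions of \cite{Rao}, cut off according to $\rho$. For each $j\in\mathbb Z$, take a random partition as in the definition of decomposability, with $\Delta=2^{j-1}$. For each of its sets $B$, define
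\[
f_{j,B}(p)=\big(\min\{\rho_p-2^{j-1},\ 2^{j+2}-\rho_p,\ \dist(p,B^c)\}\big)_+ ,
\]
with $\dist(p,\emptyset)=\infty$. Let $y_{j,B}$ have entries $\sqrt{m_p}f_{j,B}(p)$, and put $Y=\frac16\E\sum_{j,B}y_{j,B}y_{j,B}^T$.

Each $f_{j,B}$ is $1$-Lipschitz, and at most three of them are nonzero at any vertex. Hence $b_e^TYb_e\le\gamma_e^2$.

If $f_{j,B}(p)>0$, then $B\subseteq B(p,2^{j-1})$ and $2^{j-1}<\rho_p$, so $m(B)<4^{1-j}$. Since $f_{j,B}\le2^{j+1}$, we get $\|y_{j,B}\|^2\le16$. The Cauchy--Schwarz inequality on each support then gives $Y\preceq(16\cdot3/6)I=8I$.

Finally, fix $p$ and choose $j$ with $2^j\le\rho_p<2^{j+1}$. With probability at least $1/2$, some $f_{j,B}(p)$ is at least $2^{j-1}/\alpha\ge\rho_p/(4\alpha)$. So $\Tr Y\ge V/(192\alpha^2)$, and Proposition~\ref{pr:lower} completes the proof.

\section{Proof of Theorem~\ref{thm:cube}}\label{ap:cube}
In a unit network, $\bm y_{k,i}=\bu_{k,i}\bm d_{k,i}$ equals $\bw_k^\circ$ plus independent standard Gaussian noise. With $Q=G^T$, the recursion \eqref{eq:maic} becomes
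\begin{equation}\label{eq:unit}
\bw_i=Q\big[(1-\mu)\bw_{i-1}+\mu\bm y_i\big].
\end{equation}

Let the fusion center average the $T$ samples of each node, which leaves noise of variance at most $\mu/2$, and then project onto the Walsh characters of degree at most $n/8$. By Hoeffding's inequality, these form a fraction at most $\exp(-9n/32)$ of all characters. The noise therefore contributes at most $\delta^2$ per node. For any distribution in $\cD$, the Walsh coefficients of the tasks satisfy $\E\sum_S|S|\,\widehat{\bw^\circ}(S)^2\le n\delta^2/4$. The discarded coefficients contribute at most $2\delta^2$. Thus $\zeta^*\le3\delta^2$.

Now take $\bw_k^\circ=(\delta/2)\langle k,\bm x\rangle$ for $k\in\{\pm1\}^n$, with $\bm x\sim\mathcal N(0,I_n)$. This distribution is in $\cD$. Fix $k$ and $i$, and condition on the weights if they are random. Even when $Q$ varies in time, \eqref{eq:unit} gives
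\[
\bw_{k,i}=\sum_{j=0}^{i-1}\sum_\ell q_{j\ell}\,\bm y_{\ell,i-j},\qquad q_{j\ell}\ge0,\qquad\sum_\ell q_{j\ell}=\mu(1-\mu)^j .
\]
The mean-square error of this estimate is
\[
\frac{\delta^2}4\Big\|k-\sum_{j,\ell}q_{j\ell}\,\ell\Big\|^2+\sum_{j,\ell}q_{j\ell}^2 .
\]
Call $\ell$ \emph{near} if its Hamming distance from $k$ is at most $n/100$. By the entropy bound for binomial sums, there are at most $\exp(n/16)$ near nodes. Let $a$ be their total weight.

Suppose that $a\ge1/2$. The terms with $j\ge T$ have total weight at most $\exp(-2)<1/4$. So the near terms with $j<T\le3/\mu$ have weight at least $1/4$, and by the Cauchy--Schwarz inequality,
\[
\sum q_{j\ell}^2\ge\mu\exp(-n/16)/48=\delta^2\exp(3n/16)/48\ge n\delta^2/256 .
\]
Suppose instead that $a<1/2$. Every node that is not near has $\langle k,\ell\rangle\le n-n/50$. Hence $\langle k,\,k-\sum q_{j\ell}\ell\rangle\ge(1-a)n/50\ge n/100$. Since $\|k\|^2=n$, the first term of the error is at least $n\delta^2/40000$.

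Finally, $\zeta^*\log(2+\Gamma)=\Phi(\zeta^*)\le\Phi(3\delta^2)\le Cn\delta^2$.

\section{Proof of Theorem~\ref{thm:sym}}\label{ap:sym}
For a fixed $Q$, the recursion \eqref{eq:unit} gives the exact formula
\begin{equation}\label{eq:exact}
N\zeta=\E\|(I-K(Q))\bw^\circ\|^2+\mu^2\sum_{j\ge0}(1-\mu)^{2j}\|Q^{j+1}\|_F^2,\qquad K(x)=\frac{\mu x}{1-(1-\mu)x}.
\end{equation}
Since $(Q^{j+1})_{kk}\ge g_{kk}^{j+1}$, the noise variance at node $k$ is at least
\begin{equation}\label{eq:own}
\frac{\mu^2g_{kk}^2}{1-(1-\mu)^2g_{kk}^2}\ge\frac\mu2\,g_{kk}K(g_{kk})\ge\frac\mu2K(g_{kk})^2 .
\end{equation}

With independent standard Gaussian variables $\bm x_j,\bm x'_j$, let
\[
\bw_k^\circ=\sqrt{\mu\lambda}\sum_{j=1}^D\big[\bm x_j\cos(2\pi k_j/n)+\bm x'_j\sin(2\pi k_j/n)\big].
\]
Each task has variance $D\mu\lambda$, and each difference across a link has variance $\mu\lambda^2$. If all links have weight $g\in[0,1/(2D)]$, then $Q\bw^\circ=(1-g\lambda)\bw^\circ$.

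When $g\lambda\ge\mu$, we have $1-K(1-g\lambda)\ge g\lambda/(g\lambda+\mu)\ge1/2$, so $\zeta\ge D\mu\lambda/4$. When $g\lambda<\mu$, we have $g_{kk}\ge1-2D\mu/\lambda\ge1/2$ and $K(g_{kk})\ge\lambda/(6D)$, so \eqref{eq:own} gives $\zeta\ge\mu\lambda/(24D)$. As $\lambda$ is of order $n^{-2}$, the lower bound follows.

For the benchmark, split the torus into boxes with side lengths between $b=\lceil n^{4/(D+2)}\rceil$ and $2b$, and average all samples in each box. For every distribution in $\cD$, the error per node is at most
\[
\mu b^{-D}/2+(2Db)^2\mu\lambda^2\le C_D\,\mu n^{-4D/(D+2)}.
\]

On a unit network, both (P1) and (P2) minimize $\mu^2\|G\|_F^2+\Tr[(I-G)^T\cR_w(I-G)]$ over the admissible weights. This function is strictly convex. The problem is invariant under translations, reflections and coordinate permutations, which together act transitively on the directed links. Its unique minimizer therefore gives all links the same weight.

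\section{Proof of Theorem~\ref{thm:hard}}\label{ap:hard}
A stochastic matrix has Frobenius norm at least one. So \eqref{eq:exact} gives $N\zeta(G)\ge\mu/(2-\mu)=\zeta(I)$, which is the second claim.

For the first claim we reduce from Set Splitting, which is NP-complete \cite{GJ}. Given $s$ nonempty subsets of an $n$-element set, it asks whether the elements can be colored with two signs so that every subset contains both. Our construction resembles the reductions for finding two disjoint connected subgraphs \cite{HPW}.

Create a node with label $0$ for each element, and two hubs with labels $+1$ and $-1$, each linked to all elements. For each subset and each sign, create $b$ terminals labeled with that sign and linked to the elements of the subset. Then $N=2sb+n+2$. Let $f$ be the vector of labels, $\mu=1/(4N^3)$, and $\bw^\circ=\sqrt\mu\,\bm xf$ with $\bm x$ a standard Gaussian variable. Thus $\cR_w=\mu ff^T$.

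\emph{Suppose that a valid coloring exists.} Attach each element to the hub of its color, and each terminal to an element of its subset whose color is the terminal's label. This gives a spanning forest of two trees, each of diameter at most four. The nonzero eigenvalues of its Laplacian $L$ lie in $[1/(4N),N]$, where the lower bound follows from the path argument of Appendix~\ref{ap:upper}. Take $Q=I-L/N$.

The matrix $I-K(Q)$ is a contraction that annihilates vectors constant on both trees, and $f$ has squared distance $n$ from such a vector. So the bias in \eqref{eq:exact} is at most $\mu n$. The two unit eigenvalues of $Q$ contribute at most $\mu$ each to the noise, and every other eigenvalue contributes at most $4N^2\mu^2$. Hence $N\zeta\le\mu(n+3)$.

\emph{Suppose that no valid coloring exists.} For any admissible $G$, let $y=K(Q)f$, so that $y=Q[(1-\mu)y+\mu f]$. Color each element $j$ according to whether $y_j>0$. Some subset is monochromatic. Say that $y_j\le0$ on it; the other case is symmetric. Each positive terminal $k$ of this subset satisfies $y_k\le g_{kk}[(1-\mu)y_k+\mu]$, that is, $y_k\le K(g_{kk})\le1$. By \eqref{eq:own}, its MSD is at least
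\[
\mu\big[(1-K(g_{kk}))^2+K(g_{kk})^2/2\big]\ge\mu/3 .
\]
Hence $N\zeta\ge\mu b/3$ for every $G$.

For fixed $\varepsilon$, we can choose $b$ polynomial in $n$ and $s$ so that $b>3(n+3)N^{1-\varepsilon}$. The value \eqref{eq:exact} of a rational $G$ is computable by solving linear equations. An $N^{1-\varepsilon}$-approximation would therefore decide Set Splitting.

\end{document}
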